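# ON THE ASYMPTOTICALLY OPTIMAL PERIODS OF CONTROL PROBLEMS WITH PERIODIC COST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a periodic cost function on $R^n\times R^n$ let $e(N)$ be the least cost of a closed $N$-step sequence, minus $N$ times the minimal average cost. We call $\omega\in R/\mathbf Z$ locked if $e(N)\ge \kappa\|N\omega\|$ for some $\kappa>0$ and all $N$. We prove that, when $n$ is unrestricted, the groups of locked frequencies of locally Hölder costs are exactly the subgroups of $R/\mathbf Z$ of finite rank. All groups of rank at most $k$ occur in one finite-parameter family of real-analytic costs, in a large dimension depending on $k$. For the costs constructed, $e(N_i)\to0$ along $N_i\to\infty$ if and only if $N_i\omega\to0$ for every $\omega$ in the group. The same groups are obtained from $C^\infty$ twist costs and from $C^\infty$ time-periodic integrands.

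## 1. Introduction

Sums $\sum v(z_i,z_{i+1})$, with $v$ invariant under simultaneous integer translations, are a basic model in infinite horizon control and in the theory of crystals [1, 11]. Leizarowitz and Zaslavski [11] compared the minimal long-run average cost $\mu$ with the minimal average cost $\lambda(N)$ of sequences which close up modulo $\mathbf Z^n$ after $N$ steps. They showed that
$$e(N)=N(\lambda(N)-\mu)$$
is nonnegative and bounded. For a crystal, $e(N)$ is the energy needed to close a chain of $N$ atoms into a ring. We ask which arithmetic conditions on $N$ can be required for this energy to be small.

On a finite state space $e$ is eventually periodic [2], and only congruences matter. An irrational rotation number is not in itself an obstruction. For $v(x,y)=(y-x-\omega)^2$ the mismatch can be spread over all the steps, and $e(N)=\|N\omega\|^2/N\to0$. We call $\omega$ locked if this is impossible, that is, if $e(N)$ can be small only when $N\omega$ is close to an integer.

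The locked frequencies form a group. We show that it has finite rank if $v$ is locally Hölder, and that there is no other restriction, even for real-analytic $v$. Moreover, the cost can be chosen so that the prescribed group is the only obstruction. For example, there is an analytic cost for which $e(N_i)\to0$ exactly when $\|N_i\sqrt2\|\to0$ and every natural number eventually divides $N_i$. In contrast, no locally Hölder cost locks the square roots of all primes.

The closest earlier results concern value functions of Tonelli integrands. After normalization these converge in the autonomous case [8]. In the time-periodic case they need not converge [9], and on the circle they are asymptotically periodic [3]. In higher dimensions Charfi [7] obtained recurrent nonperiodic solutions governed by odometers. All the frequencies in these results are rational. Related rigidity phenomena, namely corners of stable norms in irrational directions [4] and nontrivial connected quotient Aubry sets [13], were constructed with finite smoothness, in a dimension which grows with the smoothness.

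Our construction borrows from the theory of computation. The encoding of stacks by affine maps is due to Moore [14]; see [6] for the extension of such maps to diffeomorphisms. Local rules which force a dyadic hierarchy go back to Robinson [15]. Counters whose carries follow a fixed recursive schedule appear in [16], and hierarchical protection against errors in [5]. Our schedule is the classical solution of the Tower of Hanoi.

Section 2 bounds the rank. Section 3 constructs a switched affine system for a given group. Section 4 derives the main results from it, and Section 5 treats continuous time.

## 2. Locked frequencies of discrete-time periodic control systems

We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|$ for the distance to $0$ in $\mathbf T=R/\mathbf Z$. The rank of a subgroup of $\mathbf T$ is the maximal number of its elements which are independent over $\mathbf Z$. A subgroup of finite rank is countable.

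A *periodic cost* is a continuous function $v:R^n\times R^n\to R$ which is bounded below, satisfies $v(x+l,y+l)=v(x,y)$ for $l\in\mathbf Z^n$, and admits $\Gamma\geq1$ such that
$$v(x,y)\ge\sup\{v(x',y'):\ y'-x'\in[0,1]^n\}\quad\text{whenever }|x-y|\ge\Gamma. \tag{2.1}$$
Set
$$\mu=\inf_{\{z_i\}}\liminf_{N\to\infty}\frac1N\sum_{i=0}^{N-1}v(z_i,z_{i+1}),\qquad \lambda(N)=\inf_{z_N-z_0\in\mathbf Z^n}\frac1N\sum_{i=0}^{N-1}v(z_i,z_{i+1}),$$
and $e(N)=N(\lambda(N)-\mu)$. Repeating a closed sequence shows that $e(N)\ge0$ and $e(lN)\le l\,e(N)$ for all natural numbers $l$.

By [11, Theorem 2.2] there is a continuous $\mathbf Z^n$-periodic function $\pi$ such that
$$\theta(x,y)=v(x,y)-\mu+\pi(y)-\pi(x)\ge0$$
and such that for every $x$ there is $y$ with $\theta(x,y)=0$. In view of (2.1) we may take $|y-x|\le\Gamma$.

Let $\Lambda(v)$ be the group of all $\omega\in\mathbf T$ for which there is $\kappa>0$ with $e(N)\ge\kappa\|N\omega\|$ for all $N$. We say that $v$ *realizes* a group $\Lambda\subset\mathbf T$ if $\Lambda\subset\Lambda(v)$ and $e(N_i)\to0$ for every sequence such that
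$$N_i\to\infty,\qquad N_i\omega\to0\ \text{ for all }\omega\in\Lambda. \tag{2.2}$$

For $0<\alpha\le1$, class $C^\alpha$ means locally $\alpha$-Hölder. For $1<\alpha\le2$ it means that the gradient is locally $(\alpha-1)$-Hölder.

**Theorem 2.1.** *If a periodic cost $v$ on $R^n\times R^n$ is of class $C^\alpha$, $0<\alpha\le2$, then the rank of $\Lambda(v)$ is at most $n/\alpha$.*

We first record two elementary facts about the definitions.

**Lemma 2.1.** (1) *$\omega\in\Lambda(v)$ if and only if $e(N_i)\to0$ always implies $N_i\omega\to0$.*

(2) *If $v$ realizes a countable group $\Lambda$, then $\Lambda(v)=\Lambda$.*

*Proof.* (1) Necessity is clear. If the implication holds, there is $\kappa>0$ such that $e(N)\ge\kappa$ whenever $\|N\omega\|\ge1/4$. Let $\eta=\|N\omega\|>0$ and $l=\lceil1/(4\eta)\rceil$. Then $1/4\le l\eta\le3/4$, so $e(N)\ge e(lN)/l\ge\kappa\eta$.

(2) Let $\omega'\notin\Lambda$. Some character of the discrete group $\Lambda+\mathbf Z\omega'$ vanishes on $\Lambda$ but not at $\omega'$. By Kronecker's theorem it is the pointwise limit of the maps $\omega\mapsto N_i\omega$ for some $N_i\to\infty$. Then $e(N_i)\to0$ while $N_i\omega'\not\to0$. □

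*Proof of Theorem 2.1.* Choose $\{z_i\}_{i\ge0}$ with $\theta(z_i,z_{i+1})=0$ and $|z_{i+1}-z_i|\le\Gamma$. The function
$$w_j(x)=\theta(z_{j-1},x)+\theta(x,z_{j+1})$$
is nonnegative, vanishes at $z_j$, and differs by a constant from $v(z_{j-1},x)+v(x,z_{j+1})$. Hence $w_j(x)\le C|x-z_j|^\alpha$ for $|x-z_j|\le1$, with $C$ independent of $j$.

For $i<j$ let $z'$ be a point of $z_i+\mathbf Z^n$ nearest to $z_j$. The closed sequence $z_i,\dots,z_{j-1},z'$ gives
$$e(j-i)\le\theta(z_{j-1},z')\le w_j(z')\le C\operatorname{dist}(z_j-z_i,\mathbf Z^n)^\alpha. \tag{2.3}$$

Let $\omega_1,\dots,\omega_k\in\Lambda(v)$ be independent. The points $(i\omega_1,\dots,i\omega_k)$, $i\geq0$, are dense in $\mathbf T^k$. So for each $l$ there are $l^k$ indices for which these points are $1/(2l)$-separated. By (2.3) the corresponding $z_i$ are $\kappa l^{-1/\alpha}$-separated in $\mathbf T^n$, with $\kappa>0$ independent of $l$. Thus $l^k\le C'l^{n/\alpha}$ for all $l$. □

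**Remark 2.1.** Continuity alone does not bound the rank. Let $\Lambda$ be countable, let $G=\operatorname{Hom}(\Lambda,\mathbf T)$ carry an invariant metric $d$, and let $g\in G$ be the inclusion map. Embed $G$ in $C(G)$ by $x\mapsto d(x,\cdot)$. Translation by $g$ extends to a linear isometry $U$. Since $G$ is a continuous image of the Cantor set, it lies on a continuous 1-periodic curve $\phi:R\to C(G)$. The cost
$$v(x,y)=\|\phi(y)-U\phi(x)\|_{C(G)}+\operatorname{dist}(\phi(x),G)+\max\{|x-y|-1,0\}$$
satisfies $d(Ng,0)/2\le N\lambda(N)\le d(Ng,0)$. Hence it realizes $\Lambda$ with $n=1$.

## 3. Switched affine control systems

A *switched affine system* in $R^{n_0}$ consists of a finite set $S$ and, for each $\sigma\in S$, a compact box $B_\sigma$, a compact box $B'_\sigma$ in its interior, and an affine map $F_\sigma$ whose linear part is diagonal with positive entries.

A *chain* is a sequence $(\sigma_t,\xi_t)$ with $\xi_t\in B_{\sigma_t}$. Its *errors* are $\epsilon_t=|\xi_{t+1}-F_{\sigma_t}\xi_t|$. Let $E(N)$ be the infimum of $\sum_{t=0}^{N-1}\epsilon_t^2$ over $N$-periodic chains. Let $E'(N)$ be the same infimum under the constraint $\xi_t\in B'_{\sigma_t}$.

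**Theorem 3.1.** *For every $k\ge0$ there is a family of switched affine systems, with a parameter $c\in R^m$, which has the following properties. The set $S$ is fixed, the boxes and linear parts are rational and independent of $c$, and the vectors $F_\sigma(0)$ are affine in $c$ with rational coefficients. For every group $\Lambda\subset\mathbf T$ of rank at most $k$ there is $c\in[0,1]^m$ such that:*

(1) *for each $\omega\in\Lambda$ there is $C_\omega$ with $\|N\omega\|\le C_\omega E(N)$ for all $N$;*

(2) *$E'(N_i)\to0$ for every sequence satisfying (2.2).*

Fix $\Lambda$. Let $G=\operatorname{Hom}(\Lambda,\mathbf T)$, a compact metrizable group, and write $\langle\omega,x\rangle=x(\omega)$. Let $g\in G$ be the inclusion map, so that $\langle\omega,Ng\rangle=N\omega$. Constants denoted by $C_\omega$ may change from line to line.

The system will play the Tower of Hanoi with infinitely many disks. Disk $j$ is moved once in $2^{j+1}$ moves. It carries a digit, of weight about $2^{-42j}$, of the elapsed time regarded as an element of $G$. Corrupting this digit will cost much more than its weight. The proof requires three lemmas, the first of which provides the digits.

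**Lemma 3.1.** *There are a number $K$, depending only on $k$, and maps $r_j:G\to G$, $j\ge0$, with $r_0=0$, such that, with $\rho_j(x)=x-r_j(x)$:*

(a) *$\|\langle\omega,\rho_j(x)\rangle\|\le C_\omega2^{-42j}$ for all $\omega\in\Lambda$, $x\in G$ and $j$;*

(b) *for each $x'\in G$ the function $x\mapsto\rho_j(x+x')-\rho_j(x)$ takes at most $K$ values;*

(c) *$\rho_j-\rho_{j+1}$ takes at most $K$ values;*

(d) *$r_j$ is locally constant on a dense open set.*

*Proof.* First consider a procyclic group $\varprojlim\mathbf Z/m_i$, where $m_0=1$ and $m_i$ divides $m_{i+1}$. Write the residue of an element $y$ modulo $m_{i+1}$ as $y_0+m_iy_1$, with $0\le y_0<m_i$ and $0\le y_1<m_{i+1}/m_i$. Put
$$r_{i,l}(y)=y_0+m_i2^l\lfloor2^{-l}y_1\rfloor,\qquad l=\lceil\log_2(m_{i+1}/m_i)\rceil,\dots,1,0.$$
List these maps as $r'_0=0,r'_1,\dots$, by increasing $i$ and, for fixed $i$, by decreasing $l$. They are locally constant, and $r'_{j+1}-r'_j$ takes at most two values. Each continuous character vanishes on all the elements $y-r'_j(y)$ once $j$ is large.

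When a fixed element is added to $y$, the increments of $y_0$ and of $y_0+m_iy_1$ each have at most two possible values. Given these, the increment of $\lfloor2^{-l}y_1\rfloor$ has at most two. So the increment of $r'_j$ has at most eight values.

Now consider $G$. The number $K$ obtained below increases with $k$, so we may assume that the rank equals $k$. Choose independent $\omega_1,\dots,\omega_k\in\Lambda$, and let $\Delta\subset G$ be their annihilator. The group $\Lambda/\sum\mathbf Z\omega_i$ embeds in $(\mathbf Q/\mathbf Z)^{k+1}$. Its dual $\Delta$ is therefore a quotient of $\prod_p\mathbf Z_p^{k+1}$. By the structure theorem for finitely generated $\mathbf Z_p$-modules, $\Delta$ is a product of $k+1$ procyclic groups. Define $r'_j$ on $\Delta$ factor by factor.

Let $\omega\mapsto\bar\omega$ be the homomorphism $\Lambda\to\mathbf Q^k$ which sends the $\omega_i$ to the standard basis. Define $\iota:R^k\to G$ by $\langle\omega,\iota(s)\rangle=s\cdot\bar\omega$ modulo 1. Each $x\in G$ is uniquely of the form $\iota(s)+y$ with $s\in[0,1)^k$ and $y\in\Delta$. Set
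$$r_j(x)=\iota\big(2^{-42j}\lfloor2^{42j}s\rfloor\big)+r'_j(y).$$
Properties (a) and (d) follow at once, and (c) holds with the bound $2^{42k}2^{k+1}$.

If $x'=\iota(s')+y'$, the coordinates of $x+x'$ are $s+s'-l$ and $y+y'+\iota(l)$ for some $l\in\{0,1\}^k$. For each $l$ the increment of $r_j$ has at most $2^k8^{k+1}$ values. This proves (b). □

**Tables.** Let $D_j\subset G$ consist of all values, for $x\in G$, of
$$\rho_j(x)-\rho_j(x-lg),\qquad l\in\{2^{j+1},\,2^{j+1}+1\},$$
$$\rho_j(x)-\rho_{j+1}(x-lg),\qquad l\in\{2^j,\,2^j+1,\,3\cdot2^j,\,3\cdot2^j+1\}.$$
It has at most $6K^2$ elements. Let $M=\{1,\dots,6K^2+2\}$. Choose surjections $\delta_j:M\to D_j$ with $\delta_0(1)=2g$ and $\delta_0(2)=3g$. Then
$$\|\langle\omega,\delta_j(d)\rangle\|\le C_\omega2^{-42j}\quad\text{for all }d\in M. \tag{3.1}$$
Let $\mathcal R$ be the set of all subsets of $M^3\times\{0,1\}\times M$. Define $R_j\in\mathcal R$ by
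$$(d,d',q,f,q')\in R_j\iff\delta_j(d')-\delta_j(d)=\delta_j(q)-f\,\delta_{j+1}(q'). \tag{3.2}$$

The parameter $c$ encodes the whole sequence of tables. Its $m=2|\mathcal R|$ coordinates are indexed by the pairs $(R,i)\in\mathcal R\times\{0,1\}$:
$$c_{R,i}=\sum\{2^{-j-2}:\ R_j=R,\ j\equiv i\ (\mathrm{mod}\ 2)\}.$$
Modulo 1, the coordinate $(R_j,j\bmod2)$ of $2^{j+1}c$ lies in $[1/2,2/3]$, and all other coordinates lie in $[0,1/3]$.

For $z\in\mathbf T^m$ put $\Psi(z)=R$ if exactly one coordinate of $z$ lies in $[5/12,3/4]$ and its index is $(R,i)$ for some $i$. Otherwise put $\Psi(z)=\emptyset$. The map $\Psi$ does not depend on $\Lambda$, and
$$\Psi(z)=R_j\quad\text{whenever }\operatorname{dist}(z-2^{j+1}c,\mathbf Z^m)\le1/20. \tag{3.3}$$

**Moves.** A *label* is a tuple $b=(f(b),s(b),q(b),d(b),\zeta(b))$ in the finite set
$$\Sigma=\{0,1\}\times\{\pm1\}\times M\times M\times\{0,\tfrac1{100},\dots,\tfrac{99}{100}\}^m.$$
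There are three stacks of labels, called *pegs*, indexed modulo 3. A *move* specifies:

- a residue $p\in\{0,\dots,5\}$, a sign $s=\pm1$, a message $q\in M$ and a duration $\tau\in\{1,2\}$;
- the labels $a^0,a^1,a^2$ which it reads on top of the pegs;
- a new label $b$ and a vector $w\in\{0,1\}^m$.

The move pops the label $a=a^{p-s}$ from peg $p-s$, pushes $b$ on peg $p+s$, and leaves peg $p$ unchanged. We admit only the moves which obey the following rules.

**(R1)** If $p$ is odd, then $s=1$ and $q=\tau$. If $p$ is even, then $\tau=1$ and $(s,q)=(s(a^p),q(a^p))$.

**(R2)** $f(b)=1-f(a)$.

**(R3)** If $f(b)=1$, then $s(b)=-s$. If $f(b)=0$, then $(s(b),q(b))=(s(a^{p+s}),q(a^{p+s}))$.

**(R4)** $(d(a),d(b),q,f(a),q(a))\in\Psi(\zeta(b)-\zeta(a))$.

A *run* is a sequence of moves, indexed by a finite interval $I\subset\mathbf Z$, such that $p_t\equiv t\pmod6$ and, for some initial infinite stacks, every move reads the actual top labels. Put
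$$I_j=\{t:\ t-2^j,\ t+2^j\in I\}.$$

**Lemma 3.2.** *For every run there are residue classes $H_j$ modulo $2^j$, with $H_0=\mathbf Z\supset H_1=2\mathbf Z\supset H_2\supset\cdots$, such that the following holds. Let $L_j=H_j\setminus H_{j+1}$ and $t\in L_j\cap I_j$. Then:*

(i) *$s_t=(-1)^j$;*

(ii) *if $t+2^{j+1}\in I_j$, the label $b_t$ is popped by move $t+2^{j+1}$;*

(iii) *$f(b_t)=1$ if and only if $t+2^j\in L_{j+1}$;*

(iv) *if $j\ge1$, then $q_t=q(b_{t-2^{j-1}})$.*

*Moreover, if $|I|\le2^h$ with $h\ge1$, the height of each peg varies by at most $4h$ during the run.*

*Proof.* We say that the elements of $L_j$ have *level* $j$. For $j=0$, (i) follows from (R1). Suppose that $H_0,\dots,H_{j+1}$ are chosen, that (i) and (iv) hold for levels at most $j$, and that (ii) and (iii) hold for levels below $j$. Since $(-1)^l\equiv2^l\pmod3$, a move $t\in L_l\cap I_l$ with $l\le j$ pops from peg $t-2^l$ and pushes on peg $t+2^l$. This gives the following cancellation property.

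(∗) *Let $i\le j$, let $t_1<t_2$ belong to $H_i\cap I_i$, and let $t_1,t_2\not\equiv p\pmod 3$. Then the pushes and pops on peg $p$, made in $(t_1,t_2)$ by moves of level below $i$, are matched with each other.*

Indeed, the moves of level $l<i$ in this interval are $t_1+2^l,\ t_1+3\cdot2^l,\dots,t_2-2^l$. The first pops from peg $t_1$ and the last pushes on peg $t_2$. By (ii), each move after the first pops the label pushed by its predecessor.

Let $t$ and $t+2^{j+1}$ lie in $L_j\cap I_j$, and put $u=t+2^j$. The first of these moves pushes on peg $u$ and the second pops from it. Move $u$ leaves this peg unchanged, and all other intermediate moves have level below $j$. So (∗) gives (ii). By (R2) the flags $f(b_t)$ alternate along $L_j\cap I_j$, and we choose $H_{j+2}$ so that (iii) holds.

Now let $u\in L_{j+1}\cap I_{j+1}$. The moves $u-2^j,\dots,u-2,u-1$ have levels $j,\dots,1,0$, belong to $I_j$, and push on peg $u$. By (∗), each of their labels after the first is placed directly on the preceding one. By (iii), the first has flag 1 and the others have flag 0. Rules (R1) and (R3) now give
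$$(s_u,q_u)=\big(s(b_{u-2^j}),q(b_{u-2^j})\big),\qquad s_u=(-1)^{j+1}.$$
This completes the induction.

For the last assertion consider any subinterval of $I$. Its moves from $L_j\cap I_j$ change the height of a peg by at most 1 in total, since each pushes on the peg from which the next one pops. At most two moves of level $j$ lie outside $I_j$, and at most one move lies in $H_h$. The total change is therefore at most $3h+1\le4h$. □

By (iii), the class $L_{j+1}$ is determined by any single move in $L_j\cap I_j$. So two runs which agree on a common interval of $2^{J+3}$ moves have the same classes $L_0,\dots,L_{J+1}$.

**The system.** The state is $\xi=(\vartheta,y^0,y^1,y^2,z)\in R\times(R^\Sigma)^3\times R^m$. Let $\mathbf e_a$, $a\in\Sigma$, be the standard basis of $R^\Sigma$. For a move $\sigma$ the box $B_\sigma$ is
$$|\vartheta-p|\le\tfrac14,\qquad|y^i-\mathbf e_{a^i}|\le\tfrac14\quad(i=0,1,2),\qquad|z-\zeta(b)|\le\tfrac1{50}.$$
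The box $B'_\sigma$ has the same centre and the bounds $\frac15,\frac15,\frac1{100}$. Let $A_\sigma$ be the affine map which adds 1 to $\vartheta$ (or $-5$ if $p=5$), fixes $y^p$, and sends
$$y^{p-s}\mapsto8(y^{p-s}-\mathbf e_a),\qquad y^{p+s}\mapsto\mathbf e_b+y^{p+s}/8,\qquad z\mapsto z+c-w.$$
If $\tau=1$, put $F_\sigma=A_\sigma$. If $\tau=2$, let $F_\sigma$ be $A_\sigma$ followed by adding 10 to $\vartheta$.

The set $S$ consists of the moves and one further element, the *pause*, whose map subtracts 10 from $\vartheta$. Its outer and inner boxes have $\vartheta$-ranges $[9,16]$ and $[9.5,15.5]$. Their other sides are so large that the inner box contains $F_\sigma B_\sigma$ for all moves of duration 2 and all $c\in[0,1]^m$. This system depends on $\Lambda$ only through $c$.

In a periodic chain whose errors are below $1/4$, pauses occur exactly after the moves of duration 2. Deleting them gives a *reduced chain*, whose errors are measured with the maps $A_\sigma$. This at most doubles the sum of the squared errors. After a shift of the index we have $p_t\equiv t\pmod6$. Conversely, pauses can be inserted in a reduced chain without additional error.

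**Lemma 3.3.** *Let $h\geq1$ and $\eta_h=2^{-20h}$. If a reduced chain has errors at most $\eta_h$ on an interval $I$ with $|I|\le2^h$, then its moves on $I$ form a run. If $t$ and $t-2^{j+1}$ belong to $L_j\cap I_j$, the table used in (R4) by move $t$ is $R_j$.*

*Proof.* Suppose that the moves of $I$ before $t$ form a run. Consider the cell which is then on top of peg $i$. If it has been neither read nor written, we may declare its initial content to be $a^i_t$. Otherwise let $a$ be its content.

If the cell was written by move $t-1$, then $|y^i_t-\mathbf e_a|\le5/32+\eta_h<1/2$. In the remaining case it was read by some move $u<t$. The operations on peg $i$ from $u$ to $t-1$ are then matched pushes and pops, so their affine maps compose to the identity. By Lemma 3.2 each intermediate error is multiplied by at most $8^{4h}$. Hence
$$|y^i_t-y^i_u|\le2^h8^{4h}\eta_h\le2^{-7},$$
and again $|y^i_t-\mathbf e_a|<1/2$. Since $|y^i_t-\mathbf e_{a^i_t}|\le1/4$, we obtain $a^i_t=a$. The first assertion follows by induction.

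Modulo $\mathbf Z^m$, the vector $\zeta(b_t)-\zeta(b_{t-2^{j+1}})$ differs from $2^{j+1}c$ by at most $2/50+2^h\eta_h<1/20$. The second assertion follows from Lemma 3.2(ii) and (3.3). □

*Proof of Theorem 3.1.* We begin with Assertion 1. It suffices to consider $N$-periodic chains whose sum of squared errors is below a fixed small constant. Pass to the reduced chain, and let $P$ be the number of moves in one period. Then
$$N=\sum_{0\le t<P,\ t\text{ odd}}(\tau_t+1),$$
and we may assume that $\mathcal E=\sum_{t=0}^{P-1}\epsilon_t^2\le\eta_6^2$.

Fix a natural number $J^*$. Let $J(t)$ be the largest $j\in\{0,\dots,J^*\}$ such that
$$\epsilon_u\le\eta_{j+6}\quad\text{for all }u\text{ with }|u-t|\le2^{j+4}.$$
By Lemma 3.3 the moves with $|u-t|\le2^{J(t)+4}$ form a run. For $j\le J(t)$ let $u\le t$ be the last move of level $j$ in this run, and set
$$\Phi_j(t)=\begin{cases}\delta_j(d(b_u)),&t<u+2^j,\\ \delta_j(d(b_u))-f(b_u)\,\delta_{j+1}(q(b_u)),&t\ge u+2^j.\end{cases}$$
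The sum $\Phi(t)=\sum_{j\le J(t)}\Phi_j(t)\in G$ is $P$-periodic in $t$.

Let $J=\min\{J(t-1),J(t)\}$. The runs attached to $t-1$ and $t$ have the same classes $L_0,\dots,L_{J+1}$. For $j\le J$,
$$\Phi_j(t)-\Phi_j(t-1)=\begin{cases}\delta_j(q_t),&t\in L_j,\\-\delta_{j+1}(q_t),&t\in L_{j+1},\\0,&\text{otherwise.}\end{cases}$$
The first case follows from Lemma 3.2(ii), Lemma 3.3, (R4) and (3.2). The other two follow from Lemma 3.2(iii) and (iv).

Sum over $j\le J$. All terms cancel, except $\delta_0(q_t)=(\tau_t+1)g$ when $t$ is odd and $-\delta_{J+1}(q_t)$ when $t\in L_{J+1}$. Estimating the latter term and the levels above $J$ by (3.1), we get
$$\big\|\langle\omega,\ \Phi(t)-\Phi(t-1)-\mathbf 1_{\{t\text{ odd}\}}(\tau_t+1)g\rangle\big\|\le C_\omega2^{-42J}.$$
Summation over a period yields
$$\|N\omega\|\le C_\omega\sum_{t=0}^{P-1}2^{-42J(t)}. \tag{3.4}$$

If $J(t)=j<J^*$, there is $u$ with $|u-t|\le2^{j+5}$ and $\epsilon_u>\eta_{j+7}$. A period contains at most $\mathcal E\eta_{j+7}^{-2}$ such $u$, and hence at most $2^{41(j+7)}\mathcal E$ such $t$. The sum in (3.4) is therefore at most $2^{288}\mathcal E+2^{-42J^*}P$. Letting $J^*\to\infty$ proves Assertion 1.

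For Assertion 2 we first construct reduced chains without errors, which we call *model chains*. Define the level of $t\in\mathbf Z$ to be the exponent of 2 in $3t-2$. Choose $z_0\in[0,1)^m$ so that no coordinate of any $z_0+tc$ is a multiple of $1/100$. Let $z_t$ be the fractional part of $z_0+tc$, let $\zeta_t=\lfloor100z_t\rfloor/100$, and let $w_t=z_t+c-z_{t+1}$.

Take durations $\tau_t$ which equal 1, except that $\tau_t=2$ is allowed for one odd $t$. Take $x_t\in G$ with $x_t-x_{t-1}=\tau_tg$.

For $t$ of level $j$ let $t^*\in\{t-2^j,\,t-3\cdot2^j\}$ be the last earlier integer of level $j+1$. Put $s_t=(-1)^j$. Let $q_t,d_t\in M$ be the least solutions of
$$\delta_j(q_t)=\rho_j(x_t)-\rho_j(x_{t-2^{j+1}}),\qquad\delta_j(d_t)=\rho_j(x_t)-\rho_{j+1}(x_{t^*}), \tag{3.5}$$
except that for odd $t$ we take the solution $q_t=\tau_t$. Solutions exist by the definition of $D_j$. Put
$$b_t=(f_t,\ s_{t+2^j},\ q_{t+2^j},\ d_t,\ \zeta_t),$$
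where $f_t=1$ exactly when $t+2^j$ has level $j+1$.

Before move $t$, let *disk* $j$ be the label $b_u$ of the last $u<t$ of level $j$, and place it on peg $u+2^j$. Order each peg by level, with the lowest level on top. For $t=0$ and $j\ge2$ we have $u+2^j=(2+(-2)^{j+1})/3$, which cycles through all residues modulo 3. So all three stacks are infinite.

At a move $t$ of level $j$ all disks of lower level lie on peg $t$. Thus disk $j$ passes from the top of peg $t-s_t$ to the top of peg $t+s_t$. The rules are verified as follows.

- For odd $t$, (R1) holds by definition. For even $t$ it holds because $b_{t-1}$ is on top of peg $t$.
- (R2) holds because exactly one of $t\pm2^j$ has level $j+1$.
- (R3) is clear if $f_t=1$. If $f_t=0$, then $b_t$ is placed on disk $j+1$, which is $b_{t-2^j}$. Both labels record the sign and message of move $t+2^j$.
- (R4) follows from (3.3) and (3.2), by subtracting the second equation of (3.5) at $t-2^{j+1}$ from the same equation at $t$.

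Encode a stack $a_0,a_1,\dots$ by $\sum_i8^{-i}\mathbf e_{a_i}$, and put $\vartheta_t=p_t$. This gives a reduced chain without errors in the boxes $B'_\sigma$.

Model chains have the following locality property.

(∗∗) *For each $\epsilon>0$ there are a natural number $W$ and a multiple $Q$ of 12 such that, at all times $T\in Q\mathbf Z$ and in all model chains, the vector $(y^0_T,y^1_T,y^2_T)$ is given within $\epsilon$ by one and the same function of*
$$\tau_{T+u},\quad\zeta_{T+u},\quad r_j(x_{T+u})\qquad(|u|\le W,\ j\le W).$$

Indeed, at time 0 finitely many disks determine the stacks within $\epsilon$. By (3.5) their labels are determined by the listed data for a sufficiently large $W$. Take $Q$ to be three times a high power of 2. Then translation by $Q\mathbf Z$ preserves the levels and the residues modulo 6 of all integers in $[-W,W]$, which proves (∗∗).

By Lemma 3.1(d) and Baire's theorem there is $\bar x\in G$ such that every $r_j$ is locally constant at every point $\bar x+tg$. Fix $\epsilon>0$ and the corresponding $W,Q$. Choose a neighbourhood $O$ of 0 in $G$ such that
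$$r_j(\bar x+ug+x)=r_j(\bar x+ug)\quad\text{for }x\in O,\ |u|\le W,\ j\le W.$$
Let $\mathcal P$ be the set of $P\in Q\mathbf Z$ such that $|z_P-z_0|\le\epsilon$ and $\zeta_{P+u}=\zeta_u$ for $|u|\le W$. It contains all $P\in Q\mathbf Z$ for which $Pc$ is sufficiently close to $\mathbf Z^m$. Its gaps are therefore bounded by some $l_0$. Apply (∗∗) again with $\epsilon/l_0$, obtaining $W',Q'$. We may assume that $Q'>2(W+W')+4$.

Let $N$ be large and $Ng\in O$. Write $N=P+l$ with $P\in\mathcal P$, $0\le l<l_0$ and $P>l_0Q'$. We join $l+1$ model chains.

- For $0\le i<l$, use on $[iQ',(i+1)Q')$ the model chain whose move of duration 2 is at $iQ'+Q'/2+1$, and for which $x_t=\bar x+(t+i)g$ before that move.
- On $[lQ',P)$, use the model chain with all durations 1 and $x_t=\bar x+(t+l)g$.

Extend the result $P$-periodically. By (∗∗) each of the $l$ inner junctions has error at most $2\epsilon/l_0$. In the last model chain $x_{P+u}=\bar x+ug+Ng$, so the closing error is at most $2\epsilon$. After insertion of the $l$ pauses the period is $N$. Hence $E'(N)\le8\epsilon^2$. Since (2.2) implies $N_ig\to0$, Assertion 2 follows. □

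## 4. Analytic and smooth periodic cost functions

We can now state the main result. The cosine of a vector is taken coordinatewise.

**Theorem 4.1.** *For every $k\ge0$ there are natural numbers $n,m$ and a polynomial $\mathcal V$ with rational coefficients such that*
$$v_c(x,y)=\mathcal V(c,\ y-x,\ \cos2\pi x,\ \cos2\pi y),\qquad x,y\in R^n,$$
*is a periodic cost for each $c\in[0,1]^m$, and every subgroup of $\mathbf T$ of rank at most $k$ is realized by some $v_c$.*

We do not assert that these costs satisfy the *twist condition*, by which we mean that $\partial_x\partial_yv$ is everywhere invertible. That condition can be met in the class $C^\infty$.

**Theorem 4.2.** *For every $k\geq0$ there is $n$ such that every subgroup of $\mathbf T$ of rank at most $k$ is realized by a cost*
$$v(x,y)=|y-F(x)|_2^2+V(x).$$
*Here $F$ is a $C^\infty$ diffeomorphism of $R^n$ commuting with integer translations, and $V\ge0$ is $C^\infty$ and $\mathbf Z^n$-periodic.*

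Both proofs rest on the following comparison.

**Lemma 4.1.** *Let $E,E'$ correspond to $\Lambda$ as in Theorem 3.1. If a periodic cost $v\ge0$ satisfies*
$$C^{-1}\min\{1,E(N)\}\le N\lambda(N)\le CE'(N)\quad\text{for all }N, \tag{4.1}$$
*then $v$ realizes $\Lambda$.*

*Proof.* Sequences satisfying (2.2) exist because $G$ is compact. Along such a sequence $\lambda(N_i)\to0$. Since $0\le\mu\le\lambda(N)$, we get $\mu=0$ and $e(N)=N\lambda(N)$. Now apply Theorem 3.1. □

*Proof of Theorem 4.1.* Take the family of Theorem 3.1 in $R^{n_0}$. Let $T_\sigma:[-1,1]^{n_0}\to B'_\sigma$ be rational affine bijections. Put $n=1+|S|+n_0$, and write $x=(x_0,(x_\sigma)_{\sigma\in S},\hat x)\in R^n$. With $p_\sigma=\cos2\pi x_\sigma$ define
$$\xi(x)=\sum_\sigma p_\sigma T_\sigma(\cos2\pi\hat x),\qquad\xi^+(x)=\sum_\sigma p_\sigma F_\sigma T_\sigma(\cos2\pi\hat x),$$
$$\Pi(x)=\sum_\sigma(p_\sigma^2-p_\sigma)^2+\Big(\sum_\sigma p_\sigma-1\Big)^2,$$
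$$v_c(x,y)=|\xi(y)-\xi^+(x)|_2^2+\Pi(x)+\big(|y-x|_2^2-n\sin^22\pi x_0\big)^2.$$
This function has the required form. It tends to infinity with $|y-x|$, so it is a periodic cost.

As a function of $(p_\sigma)\in[-1,1]^S$, $\Pi$ vanishes only at the standard basis vectors, and these zeros are nondegenerate. So the distance from $(p_\sigma)$ to the nearest basis vector is at most $C\Pi^{1/2}$.

Given a closed sequence $z_0,\dots,z_N$, let $\sigma_t$ index the nearest basis vector for $z_t$, $0\le t<N$. Put $\xi_t=T_{\sigma_t}(\cos2\pi\hat z_t)$ and extend periodically. Then
$$|\xi_t-\xi(z_t)|+|F_{\sigma_t}\xi_t-\xi^+(z_t)|\le C\,\Pi(z_t)^{1/2}.$$
Hence $\sum\epsilon_t^2\le C\sum v_c(z_t,z_{t+1})$, which gives the left inequality in (4.1).

Conversely, take an $N$-periodic chain in the boxes $B'_\sigma$. Choose the last $n-1$ coordinates of $z_t$ in $[0,1/2]$, periodically in $t$, so that $(p_\sigma)$ is the basis vector of $\sigma_t$ and $\xi(z_t)=\xi_t$. The remaining coordinates $z_{t,0}\in[0,1/4]$ are to satisfy
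$$z_{t,0}=\frac1{2\pi}\arcsin\frac{|z_{t+1}-z_t|_2}{\sqrt n},\qquad t\in\mathbf Z/N\mathbf Z.$$
The right-hand sides define a continuous map of $[0,1/4]^N$ into itself, so Brouwer's theorem gives a solution. Then $v_c(z_t,z_{t+1})\le n\epsilon_t^2$. This gives the right inequality in (4.1), and Lemma 4.1 applies. □

*Proof of Theorem 4.2.* We first make the switching deterministic. Identify $S$ with $\{1,\dots,|S|\}$. Put
$$Y=[0,|S|+1],\qquad Y'=[\tfrac12,|S|+\tfrac12],\qquad Y_\sigma=[\sigma-\tfrac14,\sigma+\tfrac14],$$
and let $h_\sigma:Y\to Y_\sigma$ be the increasing affine bijection. In dimension $n=n_0+2$ define
$$\tilde B_\sigma=B_\sigma\times Y_\sigma\times Y,\qquad\tilde B'_\sigma=B'_\sigma\times h_\sigma(Y')\times Y',\qquad\tilde F_\sigma=F_\sigma\times h_\sigma^{-1}\times h_\sigma.$$
The boxes $\tilde B_\sigma$ are pairwise disjoint, and so are their images.

Since the $h_\sigma$ are contractions, every periodic sequence $\sigma_t$ admits solutions, with the same period, of $\alpha_t=h_{\sigma_t}(\alpha_{t+1})$ and $\beta_{t+1}=h_{\sigma_t}(\beta_t)$. So a periodic chain in the boxes $B'_\sigma$ lifts to the boxes $\tilde B'_\sigma$ with the same errors. Conversely, projection of a chain does not increase its errors.

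The maps $\tilde F_\sigma$ together define an embedding of a neighbourhood of $\bigcup\tilde B_\sigma$ which is isotopic to the inclusion. To see this, shrink the boxes about their centres. Move the centres without collisions, which is possible as $n\ge2$, while deforming the positive diagonal linear parts. Then expand the boxes to their images. By the isotopy extension theorem [10, Chapter 8], there is a compactly supported smooth isotopy $F^t$ of $R^n$, with $F^0$ the identity, such that $F=F^1$ equals $\tilde F_\sigma$ on each $\tilde B_\sigma$.

Rescale so that the support, the boxes and their images lie in $(1/4,3/4)^n$. This multiplies all errors by a constant. Extend $F^t$ from the unit cube so that it commutes with integer translations. Choose a smooth periodic $V:R^n\to[0,1]$ which vanishes on the boxes $\tilde B'_\sigma$ and equals 1 outside $\bigcup\tilde B_\sigma+\mathbf Z^n$.

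The resulting $v$ is a periodic cost, and lifted chains give the right inequality in (4.1). If a closed sequence has total cost below 1, each $z_t$ is congruent modulo $\mathbf Z^n$ to a point $\tilde\xi_t$ of some box $\tilde B_{\sigma_t}$. Both $\tilde\xi_{t+1}$ and $F(\tilde\xi_t)$ lie in $(1/4,3/4)^n$, so
$$|\tilde\xi_{t+1}-\tilde F_{\sigma_t}\tilde\xi_t|\le|z_{t+1}-F(z_t)|.$$
This gives the left inequality, and Lemma 4.1 applies. □

Theorems 2.1, 4.1 and 4.2, together with Lemma 2.1, give the classification.

**Corollary 4.1.** *For a subgroup $\Lambda\subset\mathbf T$ the following are equivalent, the dimension being unrestricted:*

(1) *$\Lambda$ has finite rank;*

(2) *$\Lambda=\Lambda(v)$ for a locally Hölder periodic cost $v$;*

(3) *$\Lambda$ is realized by a real-analytic periodic cost;*

(4) *$\Lambda$ is realized by a $C^\infty$ periodic cost satisfying the twist condition.*

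**Remark 4.1.** The dimensions obtained are very large, and we do not determine the least possible ones. The linear order of the bound in Theorem 2.1 is nevertheless correct. When the costs above are added in separate variables, their functions $e$ add. Hence $\mathbf Z\omega_1+\dots+\mathbf Z\omega_k$ is realized by an analytic cost in dimension $kn_1$, where $n_1$ is the dimension in Theorem 4.1 for rank one.

## 5. Variational problems with time-periodic integrands

For an integrand $L(t,z,z')$ let $\mathcal A(N)$ be the infimum of $\int_0^NL(t,z(t),z'(t))\,dt$ over absolutely continuous curves with $z(N)-z(0)\in\mathbf Z^n$. The integrands below are those of Mañé [12] with an added potential.

**Theorem 5.1.** *Let $\Lambda\subset\mathbf T$ have rank at most $k$, and let $n$ be as in Theorem 4.2. There are a $C^\infty$ vector field $X(t,z)$ on $R^n$ and a $C^\infty$ function $U(t,z)\ge0$, both 1-periodic in $t$ and $\mathbf Z^n$-periodic in $z$, such that for*
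$$L(t,z,z')=|z'-X(t,z)|_2^2+U(t,z)$$
*and for every sequence $N_i\to\infty$, we have $\mathcal A(N_i)\to0$ if and only if $N_i\omega\to0$ for all $\omega\in\Lambda$.*

*Proof.* Use $F^t$, $V$ and $v$ from the proof of Theorem 4.2. Reparametrize the isotopy so that it is stationary on $[0,1/2]$ and near $t=1$. Let $X$ be its generating vector field, extended periodically in $t$. Put $U(t,z)=\beta(t)V(z)$, where $\beta\ge0$ is smooth, 1-periodic, supported in $(0,1/2)$ modulo 1, and has integral 1 over a period.

Let a curve on $[0,1]$ have action $A$. Gronwall's inequality gives $|z(1)-F(z(0))|_2^2\le CA$. Also $|z(t)-z(0)|\le A^{1/2}$ on $[0,1/2]$, so $V(z(0))\le A+CA^{1/2}$. If $A$ is below a fixed constant, $z(0)$ therefore lies in a box $\tilde B_\sigma$ modulo $\mathbf Z^n$. Applying this on each unit interval, as in the proof of Theorem 4.2, gives
$$\mathcal A(N)\ge C^{-1}\min\{1,E(N)\}.$$

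Conversely, if $V(x)=0$, the curve
$$z(t)=F^t(x)+\max\{2t-1,0\}\,(y-F(x))$$
joins $x$ to $y$ with action at most $C|y-F(x)|^2$. Hence $\mathcal A(N)\le CE'(N)$. The assertion now follows from Theorem 3.1. □

## References

[1] S. Aubry and P.Y. Le Daeron, *The discrete Frenkel-Kontorova model and its extensions*, Physica D **8** (1983), 381–422.

[2] F. Baccelli, G. Cohen, G.J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, Chichester, 1992.

[3] P. Bernard and J.-M. Roquejoffre, *Convergence to time-periodic solutions in time-periodic Hamilton-Jacobi equations on the circle*, Comm. Partial Differential Equations **29** (2004), 457–469.

[4] D. Burago, S. Ivanov and B. Kleiner, *On the structure of the stable norm of periodic metrics*, Math. Res. Lett. **4** (1997), 791–808.

[5] I. Çapuni and P. Gács, *A reliable Turing machine*, arXiv:2112.02152.

[6] R. Cardona, E. Miranda, D. Peralta-Salas and F. Presas, *Constructing Turing complete Euler flows in dimension 3*, Proc. Natl. Acad. Sci. USA **118** (2021); arXiv:2012.12828.

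[7] S. Charfi, *A smooth, recurrent, non-periodic viscosity solution of the Hamilton-Jacobi equation*, arXiv:2505.08700.

[8] A. Fathi, *Sur la convergence du semi-groupe de Lax-Oleinik*, C. R. Acad. Sci. Paris Sér. I **327** (1998), 267–270.

[9] A. Fathi and J.N. Mather, *Failure of convergence of the Lax-Oleinik semi-group in the time-periodic case*, Bull. Soc. Math. France **128** (2000), 473–483.

[10] M.W. Hirsch, *Differential Topology*, Springer-Verlag, New York, 1976.

[11] A. Leizarowitz and A.J. Zaslavski, *On a class of infinite horizon optimal control problems with periodic cost functions*, J. Nonlinear Convex Anal. **6** (2005), 71–91.

[12] R. Mañé, *On the minimizing measures of Lagrangian dynamical systems*, Nonlinearity **5** (1992), 623–638.

[13] J.N. Mather, *Examples of Aubry sets*, Ergodic Theory Dynam. Systems **24** (2004), 1667–1723.

[14] C. Moore, *Generalized shifts: unpredictability and undecidability in dynamical systems*, Nonlinearity **4** (1991), 199–230.

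[15] R.M. Robinson, *Undecidability and nonperiodicity for tilings of the plane*, Invent. Math. **12** (1971), 177–209.

[16] J. Seiferas and P.M.B. Vitányi, *Counting is easy*, J. ACM **35** (1988), 985–1000.
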